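\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PF}{\mathrm{P}_{\mathrm{F}}}
\newcommand{\PM}{\mathrm{P}_{\mathrm{M}}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Minimax Cost of Learning Wald's Sequential Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Wald's sequential probability ratio test needs the log-likelihood ratio, which often has to be learned from $m$ labeled samples per class. Teng and Ertin proposed the Wald-Kernel program for this task. Their main theorem says that, with overshoot neglected, the learned test approaches Wald's test as $m\to\infty$. We replace this limit by finite-sample bounds on the exact performance, and we determine the minimax rate. Let an observation cost $1$ and an error cost about $e^{L}$, let $\epsilon$ be the estimation rate of the function class, and put $\Delta=L\epsilon^2+L^2/m$. With learned thresholds, Wald-Kernel costs $O(\Delta+\sqrt{\Delta})$ more than the optimal test for known densities. The excess is $O(\Delta)$ when the log-likelihood ratio of an observation has a bounded density. On H\"older and Sobolev classes no learning procedure improves either bound by more than a constant factor, for all $L$ between a constant and a constant multiple of $m$. In this range, for smoothness $\alpha$ in dimension $d$, the minimax excess cost vanishes exactly when $m\gg L^{\max\{2,\,1+d/(2\alpha)\}}$.
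\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{W}{hen} observations arrive one at a time and each has a price, it pays to let a test choose its own sample size. For two known distributions the best such test is the sequential probability ratio test (SPRT), which sums log-likelihood ratios until the sum leaves an interval~\cite{wald,ww}. When the distributions are known only through labeled samples, it is natural to learn a score and use it in place of the log-likelihood ratio~\cite{waldboost,te,tandem}.

Teng and Ertin~\cite{te} learn the score from a convex program, called Wald-Kernel, that minimizes Wald's approximation to the sampling cost under two normalization constraints. Their consistency theorem~\cite[Theorem~3]{te} states that the error probabilities and expected sample sizes of the learned test converge to those of the SPRT. It gives no rate, keeps the thresholds fixed, requires the true ratio to lie in the function class, and neglects overshoot. It therefore does not say how much training a given error level requires, or whether another method would require less.

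We answer both questions. We first prove a finite-sample version of the consistency theorem for the exact error probabilities and sample sizes. We then study the regret, that is, the excess cost over the optimal test for known densities, measured in observations. When errors cost about $e^L$ and the log-likelihood ratio has smoothness $\alpha$ on $[0,1]^d$, the minimax regret has order
\[
\Delta+\sqrt\Delta,\qquad \Delta=L\,m^{-2\alpha/(2\alpha+d)}+\frac{L^2}{m}.
\]
The term $\sqrt\Delta$ comes from problems in which the accumulated log-likelihood ratio can land on a threshold. It disappears when the increments have a bounded density. The lower bounds hold for all procedures, including those that keep learning while they test. The upper bounds are attained by the Wald-Kernel score, and its two constraints play a specific role: they remove the first-order bias that would otherwise accumulate along the stream.

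Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:wk} defines the learned test. Section~\ref{sec:main} states the results, Section~\ref{sec:prior} relates them to the literature, and Section~\ref{sec:conc} lists what remains open. The appendices contain the proofs.

\section{Problem Statement}\label{sec:problem}
Let $P_0,P_1$ be unknown, mutually absolutely continuous laws, and let $\ell=\log(dP_1/dP_0)$. We receive $m$ independent training samples from each law, with empirical measures $\hat P_0,\hat P_1$. Write $Pf=\int f\,dP$ and $\|f\|^2=P_0f^2+P_1f^2$. Let $\nu$ be the law of $\ell$ under $P_1$.

\begin{assumption}[bounded and distinguishable]\label{a1}
For constants $B<\infty$ and $\gamma\in(0,1]$, we have $|\ell|\le B$ and $P_0e^{\ell/2}\le e^{-\gamma}$.
\end{assumption}

By Jensen's inequality, the divergences $D_1=P_1\ell$ and $D_0=-P_0\ell$ are at least $2\gamma$.

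\begin{definition}[regular pair]
The pair $(P_0,P_1)$ is regular if $\nu$ has a Lebesgue density bounded by a constant $\Lambda$.
\end{definition}

Under hypothesis $\mathrm H_i$, the testing stream $x_1,x_2,\dots$ is i.i.d.\ with law $P_i$ and independent of the training data. We use $\PP_i,\E_i$ for the stream and $\mathbf P,\mathbf E$ for the training data. A test $T=(\tau,\phi)$ is a stopping time $\tau\ge0$ with a decision $\phi\in\{0,1\}$, possibly randomized. Its operating characteristics are
\[
\PF=\PP_0(\phi=1),\qquad \PM=\PP_1(\phi=0),\qquad \N_i=\E_i\tau .
\]
A \emph{learner} is any measurable rule that maps training data to a test.

\subsection{Wald's Sequential Probability Ratio Test}
For a score $g$ and thresholds $a<0<b$, let $T(g,a,b)$ stop when $\sum_{j\le t}g(x_j)$ first leaves $(a,b)$, and decide $1$ if it leaves at the top. The SPRT is $T(\ell,a,b)$, and we write $S_t=\sum_{j\le t}\ell(x_j)$. Fix $\kappa\ge1$. For error costs $K_0,K_1\in[e^{L},e^{\kappa L}]$, define
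\[
R(T)=\N_0+\N_1+K_0\PF+K_1\PM,\qquad \Reg(T)=R(T)-\inf_{T'}R(T').
\]
Thus $R$ is twice the Bayes cost under equal priors. For large $L$ the infimum is attained by an SPRT whose thresholds $a(\nu)$ and $b(\nu)$ are within a constant of $-\log K_1$ and $\log K_0$. They are determined by $\nu$ through the one-dimensional Bellman equation~\eqref{bellman}.

The letters $c,C,L_0$ denote positive constants, which may change from line to line. They depend only on $B,\gamma,\kappa$ and the weights $w_0,w_1$ below, on $\Lambda$ in statements about regular pairs, and on $\alpha,d$ in statements about smoothness classes. They never depend on $m$ or $L$. We assume $L\ge L_0$ throughout.

\section{Wald-Kernel with Learned Thresholds}\label{sec:wk}
Let $\G$ be a class of scores, and let $w_0,w_1>0$ have sum one. The Wald-Kernel program of~\cite{te} is
\begin{equation}\label{wk}
\min_{g\in\G}\ \frac{w_0}{-\hat P_0g}+\frac{w_1}{\hat P_1g}
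\qquad\text{s.t.}\qquad \hat P_0e^{g}\le1,\quad \hat P_1e^{-g}\le1,\quad \hat P_0g<0<\hat P_1g .
\end{equation}
We regularize through the choice of $\G$, for instance a ball in a reproducing kernel Hilbert space (RKHS). Let $\hat g$ be any measurably chosen feasible point whose objective is within $\epsilon^2$ of the infimum, where $\epsilon$ is as follows.

\begin{assumption}[resolution $\epsilon$]\label{a2}
The class $\G$ is pointwise separable and uniformly bounded by $B$, and $\epsilon\ge m^{-1/2}$. There is $g^*\in\G$ such that:
\begin{enumerate}
\item[(i)] $\|g^*-\ell\|\le\epsilon$;
\item[(ii)] $\theta g^*+\mu\in\G$ whenever $|\theta-1|\le\gamma$ and $|\mu|\le\gamma$;
\item[(iii)] for $i=0,1$ and all $r\ge\epsilon$, with $X_j$ i.i.d.\ from $P_i$ and independent uniform signs $e_j$,
\[
\mathbf E\sup_{g\in\G,\ \|g-g^*\|\le r}\Big|\frac1m\sum_{j=1}^m e_j\,(g-g^*)(X_j)\Big|\le r\epsilon .
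\]
\end{enumerate}
\end{assumption}

The class need not contain $\ell$. If $\G$ lies in a linear space of dimension $k$, then (iii) holds for $\epsilon\ge\sqrt{k/m}$ by Cauchy--Schwarz. Put
\[
\Delta=L\epsilon^2+L^2/m .
\]
The optimal thresholds depend on the unknown pair, so they must also be learned.

\begin{algo}\label{alg}\normalfont
The constant $C_0$ is fixed in Appendix~\ref{app:upper}.

\emph{Training phase.} Compute $\hat g$. Let $\hat\nu$ be the law of $\hat g+\log\hat P_1e^{-\hat g}$ under $\hat P_1$. Then $(e^{-z}\hat\nu(dz),\hat\nu(dz))$ is a pair of probability laws on $[-2B,2B]$ with log-likelihood ratio $z$. Set
\[
\hat a=a(\hat\nu)-C_0\Delta,\qquad \hat b=b(\hat\nu)+C_0\Delta .
\]

\emph{Testing phase.} Run $T(\hat g,\hat a,\hat b)$, and decide $0$ if it has not stopped after $m$ observations. If \eqref{wk} is infeasible or $\int e^{-z/2}d\hat\nu>e^{-\gamma/2}$, skip the thresholds and decide $0$ at once.
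\end{algo}

\section{Consistency and Sample Complexity}\label{sec:main}
\subsection{Consistency}
We begin with prescribed thresholds, as in~\cite{te}. All operating characteristics below are exact.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $-a,b\in[L,\kappa L]$. Let $\PF,\PM,\N_i$ refer to $T(\ell,a,b)$, and let $\PF(\hat g),\PM(\hat g),\N_i(\hat g)$ refer to $T(\hat g,a,b)$. Put
\[
\mathcal E=\Big|\frac{\PF(\hat g)}{\PF}-1\Big|+\Big|\frac{\PM(\hat g)}{\PM}-1\Big|+|\N_0(\hat g)-\N_0|+|\N_1(\hat g)-\N_1| .
\]
\begin{enumerate}
\item[(i)] Suppose the pair is regular, $u\ge1$ and $L\epsilon^2+uL^2/m\le c$. With probability at least $1-Ce^{-u}$, the program is feasible and
\[
\mathcal E\le C\sqrt{L\epsilon^2+uL^2/m}.
\]
\item[(ii)] Fix $a,b$ and a pair, not necessarily regular, with $\PP_1(S_t\in\{a,b\})=0$ for all $t$. If $m\to\infty$ and $\epsilon\to0$, then $\mathcal E\to0$ almost surely. The class $\G$ may vary with $m$.
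\end{enumerate}
\end{theorem}

Appendix~\ref{app:oc} proves this. The error probabilities are controlled in relative terms, although they are at most $e^{-L}$. The sample sizes are controlled in absolute terms, although they have order $L$. For regular pairs the total cost converges at the square of this rate.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $\epsilon\le c$ and $L_0\le L\le cm$. The test $\hat T$ of Algorithm~\ref{alg} satisfies
\[
\mathbf E\,\Reg(\hat T)\le C(\Delta+\sqrt\Delta).
\]
If the pair is regular, the same test satisfies $\mathbf E\,\Reg(\hat T)\le C\Delta$.
\end{theorem}

Appendix~\ref{app:upper} proves this. In the language of the Wald--Wolfowitz theorem, consider any test that knows the densities and whose error probabilities are at most those of $\hat T$, averaged over training. Its value of $\N_0+\N_1$ is below the averaged value for $\hat T$ by at most the stated bound.

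A bound on $\|\hat g-\ell\|$ alone cannot give Theorem~\ref{t2}. The score $(1-\epsilon)\ell$ is within $O(\epsilon)$ of $\ell$. Yet at the optimal thresholds it makes $S_t$ climb a further distance $\epsilon b$, and its regret is at least $cL\epsilon-C$ by~\eqref{J} below. For $\epsilon=m^{-1/3}$ and $L=m^{2/5}$ this diverges, while $\Delta\to0$. The constraints in~\eqref{wk} reduce the bias per observation from order $\epsilon$ to order $\epsilon^2+m^{-1/2}$.

\subsection{Sample Complexity}
Let $\mathcal H$ be the H\"older space $C^\alpha([0,1]^d)$ with $\alpha>0$, or the Sobolev RKHS $H^\alpha([0,1]^d)$ with $\alpha>d/2$. Let $\mathcal P$ be the set of pairs on $[0,1]^d$ that satisfy Assumption~\ref{a1} and have a version of $\ell$ with $\|\ell\|_{\mathcal H}\le B$. Let $\mathcal P_{\rm reg}$ be the set of regular pairs in $\mathcal P$. The laws $P_0,P_1$ need not have Lebesgue densities.

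\begin{theorem}\label{t3}
Let $B$, $\Lambda$ and $1/\gamma$ exceed a constant that depends only on $\alpha$ and $d$. Put $\epsilon_m=m^{-\alpha/(2\alpha+d)}$ and $\Delta=L\epsilon_m^2+L^2/m$. Uniformly over $L_0\le L\le cm$,
\[
\inf_{\hat T}\sup_{\mathcal P}\mathbf E\,\Reg(\hat T)\asymp\Delta+\sqrt\Delta,
\qquad
\inf_{\hat T}\sup_{\mathcal P_{\rm reg}}\mathbf E\,\Reg(\hat T)\asymp\Delta ,
\]
where the infima are over all learners. Algorithm~\ref{alg} attains both rates with one convex class $\G$.
\end{theorem}

Appendix~\ref{app:lower} proves this. In the stated range, the minimax regret on either class tends to zero if and only if
\[
m\big/L^{\max\{2,\ 1+d/(2\alpha)\}}\to\infty .
\]
For $\alpha\ge d/2$ the requirement is $m\gg L^2$, whatever the dimension.

\section{Comparison to Previous Works}\label{sec:prior}
We know of no earlier minimax rate for the regret of a learned sequential test relative to the exact SPRT. This section describes the closest results and the origins of our tools.

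\subsection{Finite-Alphabet Approaches}
Gutman~\cite{gutman} studied classification from training sequences on a finite alphabet. Haghifam, Tan and Khisti~\cite{htk} and Li and Wang~\cite{liwang} treat sequential versions. Boroumand and Guill\'en i F\`abregas~\cite{bg} analyze the sensitivity of an SPRT to mismatched distributions. These results concern error exponents, and do not resolve a bounded or vanishing number of extra observations.

\subsection{Non-parametric Approaches}
Program~\eqref{wk} is due to Teng and Ertin~\cite{te}. Compared with their theorem, we account for overshoot, allow approximation error and growing thresholds, and obtain optimal rates. Our hypotheses are not uniformly weaker: we ask for a bounded class satisfying Assumption~\ref{a2}(ii), where they ask for an integrable envelope. Our proofs do not use their results.

Ebihara \emph{et al.}~\cite{firmbound} learn both the score and the stopping boundary at a finite horizon and prove consistency. Hsu and Shekhar~\cite{hs} build power-one tests from a trained classifier and bound the stopping time in terms of its separation gap. Forr\'e and Brenner~\cite{fb} obtain anytime validity and approximate growth optimality, using fresh simulations during the test. Gerber and Polyanskiy~\cite{gp} find minimax tradeoffs between training and testing sample sizes for fixed-length tests.

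The loss in Lemma~\ref{l1} is a two-sided form of the loss of Nguyen, Wainwright and Jordan~\cite{nwj}. Rescaling a comparator to meet a single empirical constraint appears in~\cite{kliep}. The removal of first-order bias by an empirical moment equation is familiar from targeted learning~\cite{tmle}.

\subsection{Plug-in Classification and Stopping}
Belomestny~\cite{belo} and Christensen, Dexheimer and Strauch~\cite{cds} prove rates for plug-in stopping rules under margin conditions, for finite-horizon problems and for diffusions respectively. Identity~\eqref{pd} is the performance difference identity of dynamic programming~\cite{kl}. Our task is to bound it uniformly in $L$ when the state $S_t$ is itself estimated and its error accumulates.

Regularity corresponds to a margin condition with exponent one. For classification from one observation, with no lower bound on the feature density, Audibert and Tsybakov~\cite{at} show that this condition allows no rate faster than $m^{-2\alpha/(3\alpha+d)}$. At fixed $L$, Theorem~\ref{t3} gives the faster rate $m^{-2\alpha/(2\alpha+d)}$, because the error made on one observation is smoothed by the others.

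The last part of our lower bound applies Wald's change of measure to a mixture, in the spirit of Pollak~\cite{pollak}. It uses the link between predictive loss and Fano's inequality found in Yang and Barron~\cite{yb}.

\section{Conclusion}\label{sec:conc}
With learned thresholds, the Wald-Kernel score attains the minimax regret on H\"older and Sobolev classes, jointly in the training size and the error level. We have not determined sharp constants or their dependence on $\gamma$. Unbounded log-likelihood ratios, adaptation to unknown smoothness and multiple classes also remain open.

\appendices

\section{Three Lemmas}
Exchanging the classes replaces $\ell,g,a,b$ by $-\ell,-g,-b,-a$ and preserves our hypotheses, with $e^B\Lambda$ in place of $\Lambda$. We refer to this as symmetry. Ville's inequality and Wald's equation give, for $T(\ell,a,b)$,
\begin{equation}\label{waldb}
\PF\le e^{-b},\qquad \PM\le e^{a},\qquad \N_1\le\frac{b+B}{D_1},\qquad \N_0\le\frac{-a+B}{D_0}.
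\end{equation}
Let $\K f(s)=\int f(s+z)\,\nu(dz)$. For bounded $f$ and $\E_1\tau<\infty$, optional stopping gives
\begin{equation}\label{dynkin}
\E_1f(S_\tau)-f(0)=\E_1\sum_{0\le t<\tau}(\K f-f)(S_t).
\end{equation}
We write $\W$ for the $1$-Wasserstein distance on the line.

\subsection{Accuracy of the Score}
\begin{lemma}\label{l1}
Under Assumptions~\ref{a1} and~\ref{a2} there is a function $\xi\ge1$ of the training data, with $\mathbf P(\xi>u)\le Ce^{-u}$, that has the following property. Put $\delta=\epsilon+\sqrt{\xi/m}$ and $\beta=\epsilon^2+\sqrt{\xi/m}$. If $\delta\le c$, then \eqref{wk} is feasible and $h=\hat g-\ell$ satisfies
\[
\|h\|+\W(\hat\nu,\nu)\le C\delta,\qquad
|P_0e^{\hat g}-1|+|P_1e^{-\hat g}-1|+|P_0h|+|P_1h|\le C\beta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: concentration.} Fix $u\ge1$ and put $\delta_u=\epsilon+\sqrt{u/m}$. Let $\varphi(g)$ be one of $g$, $e^g$, $e^{-g}$, $(g-\ell)^2$. Each is pointwise Lipschitz in $g$ on $[-B,B]$.

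We use Talagrand's inequality in the following form~\cite[Chapter~12]{blm}. For a separable class of functions bounded by $C$ with variances at most $Cr^2$, the variable $Y=\sup_f|(\hat P-P)f|$ is at most $C(\mathbf EY+r\sqrt{v/m}+v/m)$ with probability at least $1-e^{-v}$.

Apply it to $\{\varphi(g)-\varphi(g^*):\|g-g^*\|\le r\}$ with $r=2^j\delta_u$ and $v=u+j$, for each $j\ge0$. Symmetrization, contraction and Assumption~\ref{a2}(iii) give $\mathbf EY\le Cr\epsilon$. For any fixed $\zeta>0$, the resulting bound is at most
\[
C2^j(1+j)\delta_u^2\le\tfrac\zeta2\,4^{j-1}\delta_u^2+C_\zeta\delta_u^2 .
\]
For each $g$ use the least $j$ with $\|g-g^*\|\le2^j\delta_u$. Bernstein's inequality bounds $|(\hat P_i-P_i)(\varphi(g^*)-\varphi(\ell))|$ by $C\delta_u^2$. So, with probability at least $1-Ce^{-u}$,
\begin{equation}\label{e1}
|(\hat P_i-P_i)(\varphi(g)-\varphi(\ell))|\le\zeta\|g-\ell\|^2+C_\zeta\delta_u^2\qquad\text{for all }g\in\G,\ \varphi,\ i .
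\end{equation}
The distance $\W$ is the $L_1$ distance between distribution functions. Between the laws of $\ell$ under $\hat P_i$ and $P_i$, its mean is therefore at most $B/\sqrt m$. By McDiarmid's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{e2}
\W(\hat P_i\circ\ell^{-1},P_i\circ\ell^{-1})\le C\sqrt{u/m},\qquad i=0,1 .
\end{equation}
Let $\xi$ be the least integer $u\ge1$ for which \eqref{e1} and \eqref{e2} hold. The constant $\zeta$ is chosen in Step 3.

\emph{Step 2: a comparator that meets both constraints with equality.} The function $F(\theta)=\log P_0e^{\theta\ell}+\log P_1e^{-\theta\ell}$ is convex, with $F(1)=0$ and $F(1/2)\le-2\gamma$. Hence $F(1-t)\le-4\gamma t$ and $F(1+t)\ge4\gamma t$ for $0\le t\le1/2$.

Let $\hat F(\theta)=\log\hat P_0e^{\theta g^*}+\log\hat P_1e^{-\theta g^*}$. By \eqref{e1}, $\hat P_i(g^*-\ell)^2\le C\delta^2$. With \eqref{e2}, this shows that each term of $\hat F$ is within $C\delta$ of the corresponding term of $F$ on $[1/2,3/2]$. So $\hat F$ has a zero $\theta$ with $|\theta-1|\le C\delta$, and $\mu=-\log\hat P_0e^{\theta g^*}$ satisfies $|\mu|\le C\delta$. For small $\delta$, the function $g^\circ=\theta g^*+\mu$ lies in $\G$ and satisfies
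\[
\hat P_0e^{g^\circ}=\hat P_1e^{-g^\circ}=1,\qquad\|g^\circ-\ell\|\le C\delta,\qquad \hat P_1g^\circ\ge\gamma,\qquad\hat P_0g^\circ\le-\gamma .
\]
In particular the program is feasible.

\emph{Step 3: the error and the slacks.} Let $v_i=w_i/(\hat P_ig^\circ)^2\in[w_i/B^2,w_i/\gamma^2]$. The tangent inequality for $1/x$ and the choice of $\hat g$ give
\[
v_0\hat P_0(\hat g-g^\circ)-v_1\hat P_1(\hat g-g^\circ)\le\epsilon^2 .
\]
Define the slacks $s_0=1-\hat P_0e^{\hat g}\ge0$ and $s_1=1-\hat P_1e^{-\hat g}\ge0$, and the loss
\[
\hat{\mathcal L}(g)=v_1(\hat P_0e^g-\hat P_1g)+v_0(\hat P_1e^{-g}+\hat P_0g).
\]
The last inequality reads $\hat{\mathcal L}(\hat g)+v_1s_0+v_0s_1\le\hat{\mathcal L}(g^\circ)+\epsilon^2$. The population loss with the same $v_i$ satisfies, for $|f|\le2B$,
\[
\mathcal L(\ell+f)-\mathcal L(\ell)=v_1P_1(e^f-1-f)+v_0P_0(e^{-f}-1+f)\asymp\|f\|^2 .
\]
Applying \eqref{e1} to $\hat g$ and $g^\circ$ gives $c(\|h\|^2+s_0+s_1)\le C\zeta\|h\|^2+C_\zeta\delta^2$, where $c$ and $C$ do not depend on $\zeta$. Taking $\zeta$ small yields
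\[
\|h\|^2+s_0+s_1\le C\delta^2 .
\]

\emph{Step 4: the bias.} We have
\[
P_1e^h-1=P_0e^{\hat g}-1=-s_0+(P_0-\hat P_0)(e^{\hat g}-e^\ell)+(P_0-\hat P_0)e^\ell .
\]
By \eqref{e1} and \eqref{e2} this is at most $C(\delta^2+\sqrt{\xi/m})\le C\beta$ in absolute value. Since $|e^h-1-h|\le Ch^2$, also $|P_1h|\le C\beta$. The other two bounds follow by symmetry. Finally,
$\W(\hat\nu,\nu)\le\hat P_1|h|+|\log(1-s_1)|+C\sqrt{\xi/m}\le C\delta$.
\end{proof}

\subsection{Stability of the Optimal Test}
Let $V(s)=\inf_T\{\N_1+K_1\PM+e^{-s}(\N_0+K_0\PF)\}$, so that $V(0)=\inf R$. By a change of measure, the quantity in braces, when finite, equals
\begin{equation}\label{cost}
\E_1\Big[\sum_{t<\tau}(1+e^{-s-S_t})+K_0e^{-s-S_\tau}\one\{\phi=1\}+K_1\one\{\phi=0\}\Big].
\end{equation}
We use the classical solution of this stopping problem~\cite{ww,crs}:
\begin{equation}\label{bellman}
V(s)=\min\{K_0e^{-s},\,K_1,\,G(s)\},\qquad G(s)=1+e^{-s}+\K V(s).
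\end{equation}
Here $G$ is the infimum over tests with $\tau\ge1$. It is optimal to stop as soon as one of the first two terms attains the minimum at $s+S_t$. The losses from continuing, deciding $1$ and deciding $0$ are
\[
A_c=G-V,\qquad A_1=K_0e^{-s}-V,\qquad A_0=K_1-V .
\]

\begin{lemma}\label{l2}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(i)] An optimal test is $T(\ell,a,b)$, where $b=b(\nu)\in[\log K_0-C,\log K_0]$ and $-a=-a(\nu)\in[\log K_1-C,\log K_1]$.
\item[(ii)] Every test with finite cost satisfies
\begin{equation}\label{pd}
\Reg(T)=\E_1\Big[\sum_{t<\tau}A_c(S_t)+A_\phi(S_\tau)\Big].
\end{equation}
Up to factors in $[1,C]$, the functions $A_c,A_1,A_0$ are respectively
\[
(1-e^{b-s})_++e^{-s}(1-e^{s-a})_+,\qquad(e^{b-s}-1)_+,\qquad e^{-s}(e^{s-a}-1)_+ .
\]
\item[(iii)] For two pairs satisfying Assumption~\ref{a1}, $|a(\nu)-a(\tilde\nu)|+|b(\nu)-b(\tilde\nu)|\le C\,\W(\nu,\tilde\nu)$.
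\end{enumerate}
\end{lemma}

After a change of measure, part (ii) gives
\begin{equation}\label{J}
J_0+J_1\le\Reg(T)\le C(J_0+J_1),\qquad
J_1=\E_1\Big[\sum_{t<\tau}(1-e^{b-S_t})_++\one\{\phi=1\}(e^{b-S_\tau}-1)_+\Big],
\end{equation}
where $J_0$ is the symmetric quantity under $\PP_0$.

\begin{proof}
(i) As functions of $y=e^{-s}$, both $V$ and $G$ are concave and nondecreasing, and $G\to1$ as $y\to0$. So $\Psi(y)=K_0y-G$ is convex, has slope at most $K_0$, and satisfies $\Psi(0)=-1$. In particular $\Psi(y)<0$ for $y<1/K_0$.

Take $y=M/K_0$ for a large constant $M$, and run $s+S_t$ until it leaves $(-\log K_1,\log K_0)$. By \eqref{waldb},
\[
G\le\frac{\log M+B}{2\gamma}+1+CMLe^{-L}<M,
\]
if we choose first $M$ and then $L_0$ large. Hence $\Psi$ has a unique zero $y_b=e^{-b}\in[1/K_0,M/K_0]$, and $K_0e^{-s}\le G(s)$ exactly when $s\ge b$. Symmetry replaces $V(s)$ by $e^{-s}V(-s)$, and shows that $K_1\le G(s)$ exactly when $s\le a$. As $a<0<b$, we get $V=K_0e^{-s}$ on $[b,\infty)$, $V=K_1$ on $(-\infty,a]$, and $V=G$ between them.

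(ii) Identity \eqref{pd} follows from \eqref{cost} and \eqref{dynkin} with $f=V$. For $y\le y_b$ we have $A_1=0$ and $A_c=-\Psi$. Convexity and the slope bound give
\[
1-y/y_b\le A_c\le K_0(y_b-y).
\]
For $y>y_b$, convexity of $\Psi$ and monotonicity of $V$ give
\[
y/y_b-1\le\Psi\le A_1\le K_0(y-y_b).
\]
Now use $K_0y_b\le M$, and symmetry for the lower threshold.

(iii) Mark the second pair by tildes, put $\omega=\W(\nu,\tilde\nu)$, and suppose $\tilde b<b$. Then $G(b)=K_0e^{-b}=\tilde V(b)$. By (i) and (ii),
\begin{equation}\label{lip}
\tilde G(b)-G(b)=\tilde A_c(b)\ge1-e^{\tilde b-b}\ge c(b-\tilde b).
\end{equation}
For $s\in(\tilde a,\tilde b)$, a supergradient of $\tilde V$ in $y$ is the value of $\N_0+K_0\PF$ for the optimal test started at $s$. By \eqref{waldb} it is at most $CL+K_0e^{s-\tilde b}$. Thus $|d\tilde V/ds|\le C(1+Le^{-s})$ almost everywhere on this interval, and the same bound is immediate outside it. It follows that $|(\tilde\K-\K)\tilde V(s)|\le C\omega(1+Le^{-s})$. Also $\tilde V-V\le(\tilde G-G)\one_{(a,b)}$ by \eqref{bellman}. Therefore
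\[
\tilde G-G\le C\omega(1+Le^{-s})+\K\big[(\tilde G-G)\one_{(a,b)}\big].
\]
The function $\tilde G-G$ is bounded, so we may iterate up to $\tau=\inf\{t\ge1:b+S_t\notin(a,b)\}$. This gives
\[
\tilde G(b)-G(b)\le C\omega\,\E_1\sum_{t<\tau}(1+Le^{-b-S_t})=C\omega\,(\E_1\tau+Le^{-b}\E_0\tau).
\]
Wald's equation gives $\E_1\tau\le B/D_1$ and $\E_0\tau\le CL$. So the right side is at most $C\omega$, and \eqref{lip} gives $b-\tilde b\le C\omega$.

For $a$, use symmetry and $\W(e^{-z}\nu,e^{-z}\tilde\nu)\le C\omega$. The latter holds by Kantorovich duality, because $f(z)e^{-z}$ is $C$-Lipschitz on $[-B,B]$ when $f$ is $1$-Lipschitz and $f(0)=0$.
\end{proof}

\subsection{Disagreement at a Threshold}
\begin{lemma}\label{l3}
Let Assumption~\ref{a1} hold, and let $b\in[L/2,\kappa L]$, $|h|\le2B$ and $z\in\mathbb R$. Suppose that $z^2+L\|h\|^2+L^2(P_1h)^2\le\rho^2$ with $0<\rho\le1$. Put $Z_t=z+\sum_{i\le t}h(x_i)$ and
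\[
\Gamma_j=\sum_{t\ge1}\E_1\big[|Z_t|^je^{|Z_t|}\one\{|S_t-b|\le|Z_t|\}\big],\qquad j=0,1 .
\]
Then $\Gamma_1\le C\rho$ and $\Gamma_0\le C\rho+e\sum_{t\ge1}\PP_1(|S_t-b|\le\sqrt\rho)$. For a regular pair, $\Gamma_j\le C\rho^{j+1}$.
\end{lemma}

\begin{proof}
\emph{Step 1: occupation bounds.} We have $\PP_1(S_t\le1)\le e^{1/2-\gamma t}$. By the strong Markov property, the expected number of visits of $S_t$ to any unit interval is at most $C$. Hence
\begin{equation}\label{green}
\sup_{y}\sum_{t\ge0}\E_1e^{-|S_t-y|}\le C .
\end{equation}
For a regular pair, conditioning on $S_{t-1}$ gives
\begin{equation}\label{dens}
\sum_{t\ge1}\PP_1(S_t\in I)\le C|I|
\end{equation}
for intervals of length at most one, and so for all intervals.

\emph{Step 2: a weighted occupation bound.} Let $\Phi(y)=y^2e^{8|y|}$. We claim that
\begin{equation}\label{wgreen}
\sum_{t\ge0}\E_1\big[\Phi(Z_t)e^{-|S_t-b|}\big]\le C\rho^2 .
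\end{equation}
First let the stream be i.i.d.\ from any law $Q$. Put $w=|z|+n|Qh|$, $v=Qh^2$ and $M_t=\sum_{i\le t}(h(x_i)-Qh)$. For $t\le n$ we have $\Phi(Z_t)\le\Phi(2w)+C\sinh^2(9M_t)$. Doob's inequality and the boundedness of $h$ give
\[
\E_Q\max_{t\le n}\sinh^2(9M_t)\le2(\E_Q\cosh(18M_n)-1)\le2(e^{Cnv}-1).
\]
Thus
\begin{equation}\label{mom}
\E_Q\max_{t\le n}\Phi(Z_t)\le C(w^2+nv)e^{C(w+nv)} .
\end{equation}
Take $n=\lceil b/\gamma\rceil$, $\Phi_t^*=\max_{i\le t}\Phi(Z_i)$ and $\Phi^*_{-1}=0$. The terms of \eqref{wgreen} with $t\le n$ sum to at most
\[
\E_1\sum_{i=0}^n(\Phi_i^*-\Phi_{i-1}^*)\sum_{t\ge i}e^{-|S_t-b|}\le C\,\E_1\Phi_n^*\le C\rho^2 .
\]
Here we used \eqref{green} conditionally at time $i$, and then \eqref{mom} with $Q=P_1$.

For $t>n$ use $e^{-|S_t-b|}\le e^{(b-S_t)/2}$ and the law $dQ\propto e^{-\ell/2}dP_1$. It satisfies $(Qh)^2\le Qh^2\le C\rho^2/L$. By \eqref{mom}, the term at time $t$ is at most
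\[
e^{b/2-\gamma t}\,\E_Q\Phi(Z_t)\le C\rho^2t^2e^{-\gamma t/2+Ct/\sqrt L}.
\]
For $L\ge L_0$ these terms sum to at most $C\rho^2$. This proves \eqref{wgreen}.

\emph{Step 3: arbitrary pairs.} The indicator in $\Gamma_j$ is at most $e^{|Z_t|-|S_t-b|}$. Cauchy--Schwarz with \eqref{green} and \eqref{wgreen} gives $\Gamma_1\le C\rho$. In $\Gamma_0$, the part with $|Z_t|>\sqrt\rho$ is at most $1/\rho$ times the sum in \eqref{wgreen}. The remaining part is at most $e\sum_t\PP_1(|S_t-b|\le\sqrt\rho)$.

\emph{Step 4: regular pairs.} Either $|Z_t|\le2|Z_{t-1}|$ or $|Z_t|\le2|h(x_t)|$. In the first case we integrate over $x_t$. Given the past, the probability that $|S_t-b|\le2|Z_{t-1}|$ is at most
\[
4\Lambda|Z_{t-1}|\,\one\{|S_{t-1}-b|\le B+2|Z_{t-1}|\}.
\]
This case contributes at most $C\sum_{t\ge0}\E_1[|Z_t|^{j+1}e^{4|Z_t|-|S_t-b|}]$. That is at most $C\rho^{j+1}$, by \eqref{wgreen} for $j=1$ and by Cauchy--Schwarz for $j=0$.

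The second case contributes at most
\[
C\sum_{t\ge1}\E_1\big[|h(x_t)|^j\one\{|S_{t-1}+\ell(x_t)-b|\le2|h(x_t)|\}\big].
\]
The term $t=1$ vanishes because $b>5B$. In the other terms, condition on $x_t$ and apply \eqref{dens} to $S_{t-1}$. Their sum is at most $CP_1|h|^{j+1}\le C\rho^{j+1}$.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{app:oc}
\begin{proof}
Suppose $L\epsilon^2+uL^2/m\le c$, and work on the event $\xi\le u$. By Lemma~\ref{l1}, Lemma~\ref{l3} applies to $h=\hat g-\ell$ with $z=0$ and $\rho=C\sqrt{L\epsilon^2+uL^2/m}$. So does its symmetric version at $a$, whose sums we call $\Gamma_j^-$. A change of measure gives
\[
\Pi:=\sum_{t\ge1}\PP_1(|S_t-a|\le|Z_t|)\le e^{a}\Gamma_0^- .
\]
Let $(\tau,\phi)=T(\hat g,a,b)$. Its expected sample sizes are finite, since $P_0\hat g<0<P_1\hat g$. The test monitors $S_t+Z_t$. Hence $|S_t-b|\le|Z_t|$ if it continues at a time with $S_t\ge b$, or decides $1$ at a time with $S_t<b$. The symmetric statement holds at $a$.

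Let $n(s)$ be the $\PP_1$-expected exit time of $s+S_t$ from $(a,b)$, with $n=0$ outside the interval. Then $n(s)\le C\min\{L,1+(b-s)_+\}$. By \eqref{dynkin},
\[
\N_1(\hat g)-\N_1=\E_1\Big[\sum_{t<\tau}(1+\K n-n)(S_t)-n(S_\tau)\Big].
\]
The summand vanishes on $(a,b)$, lies in $[0,C]$ on $[b,\infty)$, and lies in $[0,CL]$ on $(-\infty,a]$. If $\phi=1$ and $S_\tau<b$, then $n(S_\tau)\le Ce^{|Z_\tau|}$. If $\phi=0$ and $S_\tau>a$, then $n(S_\tau)\le CL$. Otherwise $n(S_\tau)=0$. So $|\N_1(\hat g)-\N_1|\le C(\Gamma_0+L\Pi)$.

Next let $f(s)=e^{b-s}\,\PP_0(s+S_t\text{ exits at the top})$, with $f(s)=e^{b-s}$ for $s\ge b$ and $f(s)=0$ for $s\le a$. Then $0\le f\le1$, and $\K f=f$ on $(a,b)$. The overshoot is at most $B$, so $e^b\PF=f(0)\ge e^{-B}(1-e^a)$. By a change of measure and \eqref{dynkin},
\[
e^b(\PF(\hat g)-\PF)=\E_1\Big[\sum_{t<\tau}(\K f-f)(S_t)+e^{b-S_\tau}\one\{\phi=1\}-f(S_\tau)\Big].
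\]
In absolute value, the terminal difference is at most $e^{|Z_\tau|}$ if $\phi=1$ and $S_\tau<b$, and at most $1$ if $\phi=0$ and $S_\tau>a$. Otherwise it is zero. Thus $|\PF(\hat g)/\PF-1|\le C(\Gamma_0+\Pi)$.

Symmetry and $Le^{-L}\le1$ now give $\mathcal E\le C(\Gamma_0+\Gamma_0^-)$. Part (i) follows from Lemma~\ref{l3}. For (ii), take $u=2\log m$. By Borel--Cantelli, almost surely $\xi\le u$ for all large $m$, and $\rho\to0$. By \eqref{green} and dominated convergence, $\sum_t\PP_1(|S_t-b|\le\sqrt\rho)\to\sum_t\PP_1(S_t=b)=0$. Hence $\Gamma_0\to0$, and likewise $\Gamma_0^-\to0$.
\end{proof}

\section{Proof of Theorem~\ref{t2}}\label{app:upper}
\begin{proof}
Let $a,b$ be the optimal thresholds. We will fix $C_0$ below, and then take the constant $c$ in the theorem so small that $C_0\Delta\le L$. Thus $-\hat a,\hat b\le(\kappa+1)L$, whatever the value of $C_0$.

\emph{Step 1: rare events.} Choose $c_0$ so that, on the event $\xi\le c_0m$, Lemma~\ref{l1} applies and $\delta,\beta$ are small. On this event $P_0e^{\hat g/2}$, $P_1e^{-\hat g/2}$ and $\int e^{-z/2}d\hat\nu$ are at most $e^{-\gamma/2}$. So Lemma~\ref{l2}, with constants $(2B,\gamma/2)$, applies to $\hat\nu$.

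The cost of $\hat T$ never exceeds $2m+2e^{\kappa L}$. The event $\xi>c_0m$ has probability at most $Ce^{-c_0m}$, so it contributes at most $C/m$ when $L\le cm$. On $\xi\le c_0m$, Markov's inequality shows that $T=T(\hat g,\hat a,\hat b)$ runs beyond time $m$ with probability at most $e^{(\kappa+1)L/2-\gamma m/2}$ under either hypothesis. Truncation therefore adds at most $C/m$ to the cost. Since $1/m\le\Delta$, it remains to bound $\Reg(T)$ on $\xi\le c_0m$.

\emph{Step 2: a coarse bound.} The convex function $\theta\mapsto\log P_0e^{\theta\hat g}$ is at most $C\beta$ at $1$ and at most $-\gamma/2$ at $1/2$. It is therefore nonpositive at $\theta=1-C\beta/\gamma$. Ville's inequality and $\hat b\ge\log K_0-C+C_0\Delta$ give
\[
K_0\PF(T)\le K_0e^{-\theta\hat b}\le C\exp(C_1L\beta-C_0\Delta),
\]
with $C_1$ independent of $C_0$. We have $C_1L\beta\le\xi/2+(C_1+C_1^2/2)\Delta$. Fix $C_0=C_1+C_1^2/2$. Then $K_0\PF(T)\le Ce^{\xi/2}$. Wald's equation gives
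\[
\N_1(T)\le\frac{\hat b+B}{D_1-C\beta}\le\frac b{D_1}+C(\Delta+\xi).
\]
The optimal test has $D_1\N_1=\E_1S_\tau\ge b-(b-a+B)e^a\ge b-C$. With the symmetric bounds,
\begin{equation}\label{coarse}
\Reg(T)\le C(\Delta+e^{\xi/2}).
\end{equation}

\emph{Step 3: a fine bound.} Suppose $\xi\Delta\le c_1$ for a small constant $c_1$. Put $h=\hat g-\ell$ and $z=b-\hat b$. Lemmas~\ref{l1} and~\ref{l2}(iii) give $|z|\le C\delta+C_0\Delta$. Hence Lemma~\ref{l3} applies with $\rho^2=C\xi\Delta\le1$.

The test continues only if $S_t+Z_t<b$, and decides $1$ only if $S_t+Z_t\ge b$. So each nonzero term of $J_1$ in \eqref{J} occurs at a time with $|S_t-b|\le|Z_t|$, and is at most $|Z_t|e^{|Z_t|}$. Thus $J_1\le\Gamma_1$. With the symmetric bound on $J_0$, we get $\Reg(T)\le C\sqrt{\xi\Delta}$ in general and $\Reg(T)\le C\xi\Delta$ for a regular pair.

\emph{Step 4: averaging.} If $\xi\Delta>c_1$, then \eqref{coarse} gives $\Reg(T)\le C\Delta\,\xi e^{\xi/2}$. The tail bound on $\xi$ gives $\mathbf E[\xi e^{\xi/2}]\le C$. Averaging the two cases proves the theorem.
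\end{proof}

\section{Proof of Theorem~\ref{t3}}\label{app:lower}
\subsection{Upper Bounds}
Let $q$ be the least even integer with $q\ge m^{1/(2\alpha+d)}$. In the H\"older case, let $\G$ consist of the piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on the grid of $q^d$ equal cubes that are bounded by $2B+3$. Taylor approximation gives $g^*$ with $\|g^*-\ell\|_\infty\le Cq^{-\alpha}\le1$. The dimension is at most $Cq^d\le Cm\epsilon_m^2$.

In the Sobolev case, let $\G$ be the ball of radius $2B+1$ and let $g^*=\ell$. The sup-norm entropy of this ball at scale $r$ is at most $Cr^{-d/\alpha}$~\cite{bs}. The bracketing maximal inequality~\cite[Lemma~3.4.2]{vw} then bounds the expectation in Assumption~\ref{a2}(iii) by $C(r^{1-d/(2\alpha)}m^{-1/2}+r^{-d/\alpha}m^{-1})$.

In both cases Assumption~\ref{a2} holds with $\epsilon=C\epsilon_m$ and a larger constant in place of $B$. Since $m\ge L_0/c$ is large, Theorem~\ref{t2} applies.

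\subsection{Hard Instances}
Divide $[0,1/3]^d$ into $2k=q^d$ equal cubes. Let $U_1,\dots,U_{2k}$ be the concentric cubes of half the side, and let $U=[2/3,1]^d$. Put
\[
Q_1=p\,\mathrm{Unif}(U)+(1-p)\,\mathrm{Unif}\Big(\bigcup_jU_j\Big),\qquad dQ_0=e^{-\ell_0}dQ_1 .
\]
We use two choices of this base pair. In each, $b_0$ denotes the optimal upper threshold.
\begin{itemize}
\item \emph{Regular base.} Take $p=1/2$ and $\ell_0(x)=x^{(1)}+\log Q_1e^{-x^{(1)}}$, where $x^{(1)}$ is the first coordinate. The additive constant lies in $[-1/2,0]$ by Jensen's inequality. Conditionally on $U$, the variable $\ell_0$ is therefore uniform on $[\mu-1/6,\mu+1/6]$ for some $\mu\in[1/3,5/6]$.
\item \emph{Lattice base.} Take $p=e^\lambda/(1+e^\lambda)$. Let $\ell_0$ be $\lambda$ times a fixed smooth function with values in $[-1,1]$ that equals $1$ on $U$ and $-1$ on $[0,1/3]^d$. Choose $\lambda\in[1/2,1]$ so that $b_0/\lambda$ is an integer. This is possible by Lemma~\ref{l2}: the ratio is continuous in $\lambda$, and its endpoint values differ by at least $L-C>1$.
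\end{itemize}
In both cases $|\ell_0|\le1$, $\ell_0\ge1/6$ on $U$, and $1/4\le p\le3/4$. The values of $\ell_0$ on $U$ and on $\bigcup_jU_j$ differ by at least $1/3$. So $Q_0e^{\ell_0/2}$ is below an absolute constant less than one.

Let $\chi_j$ be rescaled copies of a fixed smooth bump, with $\chi_j=1$ on $U_j$ and support inside the $j$th cube. For $\sigma\in\{\pm1\}^k$ put $f_\sigma=\sum_j\sigma_j(\chi_{2j}-\chi_{2j-1})$. Then $\|f_\sigma\|_{\mathcal H}\le Cq^\alpha$, by scaling for integer orders and interpolation for the others. The Varshamov--Gilbert lemma~\cite{tsy} gives a set $\Sigma$ of at least $2^{k/8}$ sign vectors at mutual Hamming distance at least $k/8$. Define two families:
\begin{align*}
\text{packing:}\quad&P_0=Q_0,&dP_1^\sigma&\propto e^{\eta f_\sigma}dQ_1,&\ell^\sigma&=\ell_0+\eta f_\sigma-\log Q_1e^{\eta f_\sigma},\quad\sigma\in\Sigma;\\
\text{drift:}\quad&P_1=Q_1,&dP_0^\theta&\propto e^{\theta\ell_0}dQ_0,&\ell^\theta&=(1-\theta)\ell_0+\log Q_0e^{\theta\ell_0}.
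\end{align*}
For $0<\eta\le c\epsilon_m$ and $|\theta|\le c$, all these pairs lie in $\mathcal P$. With the regular base they lie in $\mathcal P_{\rm reg}$. Indeed $\ell_0$ has density at most $3$, $\ell^\theta$ is affine in $\ell_0$, and $\ell^\sigma$ is a translate of $\ell_0$ on each of the sets $\{f_\sigma=-1\}$, $\{f_\sigma=0\}$, $\{f_\sigma=1\}$.

The normalizer $\log Q_1e^{\eta f_\sigma}$ lies in $[0,\eta^2]$ and does not depend on $\sigma$. We have $\KL(P_1^\sigma\|Q_1)\le C\eta^2$, and distinct laws $P_1^\sigma$ are at total variation distance at least $c\eta$. Also $k\asymp m\epsilon_m^2$ is large. Fano's inequality~\cite{tsy} gives the following for $\eta\le c\epsilon_m$.
\begin{quote}
(F) If $\sigma$ is uniform on $\Sigma$, any estimator of $\sigma$ from at most $2m$ samples of $P_1^\sigma$ and independent randomness errs with probability at least $1-(Cm\eta^2+\log2)/\log|\Sigma|\ge3/4$.
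\end{quote}

\subsection{Lower Bounds for Small $\Delta$}
\begin{lemma}\label{l4}
Consider either (I) two distinct packing pairs, with $\rho=\eta\sqrt L$, or (II) the drift pairs $\theta=-\eta$ and $\theta=\eta$, with $\rho=\eta L/2$. Suppose $\rho\le c$. For every test, the sum of its regrets under the two pairs is at least $c\rho$ for the lattice base and at least $c\rho^2$ for the regular base.
\end{lemma}

\begin{proof}
We construct an event on which one pair calls for stopping while the other calls for continuing. Mark the second pair by primes. Write $S_t=S_t^0+H_t$ and $S_t'=S_t^0+H'_t$, where $S_t^0=\sum_{i\le t}\ell_0(x_i)$. The increments of $H$ and $H'$ are bounded by $2\eta$. Lemma~\ref{l2}(iii) gives $|b-b_0|+|b'-b_0|\le C\eta$. In both cases $\eta\le\rho/\sqrt L$.

Let the stream be i.i.d.\ from $Q_1$. Below, $o(1)$ refers to $L\to\infty$, uniformly in all other parameters. Let $t_0$ be the first time that $S^0_t\ge b_0-7$, and put $n=\lfloor b_0/Q_1\ell_0\rfloor\asymp L$. By Kolmogorov's inequality, $|t_0-n|\le L^{2/3}$ with probability $1-o(1)$.

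\emph{Step 1: the two walks separate.} We show that the event
\[
E_1=\Big\{H_{t_0}\ge\rho,\quad H'_{t_0}\le-\rho,\quad\max_{t\le t_0}(|H_t|+|H_t'|)\le\tfrac1{100},\quad\min_{t\le t_0}S_t^0\ge-L/2\Big\}
\]
has probability at least $c$. The last condition fails with probability at most $e^{-L/2}$. The third fails with probability at most $C\rho^2+o(1)$. This follows from Kolmogorov's inequality up to time $2n$ in case (I), and from $|H_t|,|H_t'|\le2\eta t$ in case (II). It suffices to bound the probability of the first two conditions below by a constant independent of $\rho$.

In case (II) they always hold. Jensen's inequality gives $Q_0e^{-\eta\ell_0}\ge1\ge Q_0e^{\eta\ell_0}$. Hence $H_{t_0}\ge\eta S^0_{t_0}\ge\rho$ and $H'_{t_0}\le-\eta S^0_{t_0}\le-\rho$.

In case (I), let $F_t^\pm$ be the partial sums of $f^\pm=(f_\sigma\pm f_{\sigma'})/2$. For $t\le2n$, the variables $H_t$ and $H_t'$ equal $\eta(F_t^++F_t^-)$ and $\eta(F_t^+-F_t^-)$ up to an error of at most $C\rho^2\le\rho$. The variable $f^-$ is symmetric, bounded by one, and has variance at least $1/32$. By the Berry--Esseen theorem, $F_n^-\ge3\sqrt L+2\sqrt n$ with probability at least $c$. Given the values $f^-(x_i)$, the variables $f^+(x_i)$ are independent, centered and bounded by one. So $|F_n^+|\le2\sqrt n$ with conditional probability at least $3/4$. Kolmogorov's inequality on the window $|t-n|\le L^{2/3}$ gives $|F^\pm_{t_0}-F^\pm_n|\le\sqrt L/2$ with probability $1-o(1)$. Together these events imply the first two conditions.

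\emph{Step 2: the base walk lands near its threshold.} Let $y=b_0-S^0_{t_0}\in(6,7]$. For the lattice base put $j=y/\lambda$, which is an integer. For the regular base let $j$ be an integer nearest to $y/\mu$. In both cases $7\le j\le21$. Put $t_1=t_0+j$, and let $E_2$ be the event that $x_{t_0+1},\dots,x_{t_1}\in U$ and $|S^0_{t_1}-b_0|\le\rho/4$.

Condition on the stream up to $t_0$. For the lattice base, $E_2$ has probability $p^j\ge c$. For the regular base, $|j\mu-y|\le1/2$. The sum of $j$ uniform variables on $[\mu-1/6,\mu+1/6]$ has density at least $c$ within distance one of $j\mu$, because $j/6>1$. So $E_2$ has probability at least $c\rho$. Thus $E=E_1\cap E_2$ has probability at least $c$ for the lattice base and at least $c\rho$ for the regular base.

\emph{Step 3: every action loses on $E$.} Increments on $U$ are at least $1/6$, so on $E$ we have $S_t^0\le b_0+\rho/4-1/6$ for $t<t_1$. Since $\rho$ is small and $\eta\le\rho/\sqrt L$, it follows that
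\[
S_{t_1}\ge b+\rho/2,\qquad -L/2-1\le S_t'\le b'-\rho/2\quad\text{for all }t\le t_1 .
\]
We may assume both regrets are finite and use \eqref{pd}. If $\tau>t_1$, the first pair incurs $A_c(S_{t_1})\ge\rho/4$. If $\tau\le t_1$, the second incurs either $A_1'(S'_\tau)\ge\rho/2$ or $A_0'(S_\tau')\ge e^{-a'}-e^{L/2+1}\ge1$.

Under $\mathrm H_1$, the densities of the stream up to $t_1$ relative to its law under $Q_1$ are $e^{H_{t_1}}$ and $e^{H'_{t_1}}$ in case (I), and are $1$ in case (II). They are at least $1/2$ on $E$. So the sum of the regrets is at least $\rho/8$ times the probability of $E$.
\end{proof}

Given a learner $\hat T$ and one of these finite families, estimate the true pair by a member under which $\hat T$ has the least regret. If the estimate is wrong, the true regret is at least half the bound of Lemma~\ref{l4}.

For the packing family take $\eta=c\min\{\epsilon_m,L^{-1/2}\}$. By (F), the estimate is wrong with average probability at least $3/4$. For the two drift pairs take $\eta=c\min\{m^{-1/2},L^{-1}\}$. Their training laws have divergence at most $Cm\eta^2$, so by Pinsker's inequality the estimate is wrong with average probability at least $1/4$. The corresponding values of $\rho^2$ have orders $\min\{L\epsilon_m^2,1\}$ and $\min\{L^2/m,1\}$. Hence every learner satisfies
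\begin{equation}\label{small}
\sup_{\mathcal P}\mathbf E\,\Reg(\hat T)\ge c\min\{\sqrt\Delta,1\},\qquad
\sup_{\mathcal P_{\rm reg}}\mathbf E\,\Reg(\hat T)\ge c\min\{\Delta,1\}.
\end{equation}

\subsection{Lower Bounds for Large $\Delta$}
Fix a learner and let $r=\sup_{\mathcal P_{\rm reg}}\mathbf E\,\Reg(\hat T)$. We use the regular base to prove
\begin{equation}\label{large}
1+r\ge c\Delta .
\end{equation}
Since $\Delta\le L$, we may assume $r\le L$.

For any test of finite cost, $e^b\PF=\E_1[e^{b-S_\tau}\one\{\phi=1\}]\le1+J_1$. Also
\[
\N_1\le\E_1\#\{t\ge0:S_t<b+1\}+2J_1\le b/D_1+C+2J_1 .
\]
The last step uses Wald's equation up to the first passage over $b+1$, and $\sum_t\PP_1(S_t<0)\le C$ after it. By \eqref{J} and symmetry, every pair in $\mathcal P_{\rm reg}$ satisfies
\begin{equation}\label{conseq}
K_0\,\mathbf E\PF+K_1\,\mathbf E\PM\le C(1+r),\qquad D_1\,\mathbf E\N_1\le\log K_0+C(1+r).
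\end{equation}
Consider the record consisting of the training data, the randomization and the stream up to $\tau$. Let $\PP$ be its law under $\mathrm H_1$ for a mixture of pairs in $\mathcal P_{\rm reg}$. Let $\QQ$ be its law under $\mathrm H_0$ for a possibly different such mixture. Data processing and \eqref{conseq} give
\begin{equation}\label{dp}
\KL(\PP\|\QQ)\ge\PP(\phi=1)\log\frac1{\QQ(\phi=1)}-\log2\ge\log K_0-C(1+r).
\end{equation}

\emph{The term $L^2/m$.} Use the base pair for $\PP$ and the drift pair with $\theta=L/m$ for $\QQ$. Hoeffding's lemma gives $\KL(Q_0\|P_0^\theta)\le\theta^2/2$. Also $\KL(Q_1\|P_0^\theta)=Q_1\ell^\theta\le(1-\theta)Q_1\ell_0$. By the chain rule, Wald's equation and \eqref{conseq},
\[
\KL(\PP\|\QQ)\le m\theta^2/2+(1-\theta)\log K_0+C(1+r).
\]
Comparison with \eqref{dp} gives $C(1+r)\ge\theta L-m\theta^2/2=L^2/(2m)$.

\emph{The term $L\epsilon_m^2$.} Use the uniform mixture over the packing family, with $\eta=c\epsilon_m$, for both $\PP$ and $\QQ$. The training data have the same law under both. Under $\QQ$ the stream is i.i.d.\ from $Q_0$ and independent of them.

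Extend $\PP$ to include $\sigma$ and the whole stream, with expectation $\E$. Let $\bar P_t$ be the conditional law of $x_t$ given the training data and $x_1,\dots,x_{t-1}$. The log-likelihood ratio of the record is $\sum_{t\le\tau}\log(d\bar P_t/dQ_0)(x_t)$, and each summand is bounded by $2$ in absolute value. Adding and subtracting $\ell^\sigma(x_t)$ shows that the divergence between the laws of the record is
\begin{equation}\label{mix}
\KL(\PP\|\QQ)=\E\big[\tau\,P_1^\sigma\ell^\sigma\big]-\sum_{t\ge1}\E\big[\one\{\tau\ge t\}\,\KL(P_1^\sigma\|\bar P_t)\big].
\end{equation}
By \eqref{conseq}, the first term is at most $\log K_0+C(1+r)$.

Fix $t\le L/4$, so that $t\le m$. Apply (F) to the estimator that picks the member of the family closest to $\bar P_t$ in total variation. With Pinsker's inequality, it shows that $\KL(P_1^\sigma\|\bar P_t)\ge c\eta^2$ with probability at least $3/4$. Moreover,
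\[
\PP(\tau<t)\le\PP(\phi=0)+e^{2t}\QQ(\phi=1)\le C(1+L)e^{-L/2}\le\tfrac12 .
\]
So each term with $t\le L/4$ in the sum in \eqref{mix} is at least $c\eta^2/4$, and the other terms are nonnegative. Comparison with \eqref{dp} gives $C(1+r)\ge cL\epsilon_m^2$. This proves \eqref{large}.

Finally, \eqref{small} and \eqref{large} give $r\ge c\Delta$ for every value of $\Delta$. Since $\mathcal P_{\rm reg}\subset\mathcal P$, the first bound in \eqref{small} then gives $\sup_{\mathcal P}\mathbf E\,\Reg(\hat T)\ge c(\Delta+\sqrt\Delta)$. This completes the proof of Theorem~\ref{t3}.\qed

\end{document}
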